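\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Av}{\mathbf{A}_t}
\newcommand{\Pt}{\mathbf{P}_t}
\newcommand{\Proj}{\mathcal{P}_{\bigwedge^{k+1}T_x\M}}
\newcommand{\dV}{\,d\mathrm{Vol}}
\DeclareMathOperator{\dive}{div}

\begin{document}

\begin{center}
{\LARGE\bf Exterior Derivative Approximation\\[4pt] and Integration by Parts}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Almeida Gomez and Duque Franco that
underlies Hodge Diffusion Maps: a normalized Gaussian kernel operator recovers
the exterior derivative on a closed submanifold of Euclidean space. The proof
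uses one integration by parts formula twice. It involves no normal coordinates,
no expansion of the kernel and no Gaussian moments. It gives the error $O(t^2)$
in the bandwidth $t$, which implies all the rates in the original statement. An
example on the circle shows that this order is optimal.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification:} Primary: 58A10, 41A60;
Secondary: 62R30, 68T10.

\section{Introduction}

Many methods of manifold learning replace a differential operator by a local
average, since averages can be estimated from sample points. Diffusion Maps
\cite{CL06} do this for the Laplace--Beltrami operator, and Vector Diffusion
Maps \cite{SW12} do it for the connection Laplacian. Almeida Gomez and Duque
Franco \cite{AD25} carried the idea to forms of any degree with their
\textbf{Hodge Diffusion Maps}. Their main theorem \cite[Theorem~3.1]{AD25},
which extends the gradient estimator of \cite{ASZ23}, says that the Gaussian
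average of $(y-x)\wedge(W(y)-W(x))$, projected and divided by the square of the
bandwidth, converges to the exterior derivative of the form $W$ at $x$.

The proof in \cite[Appendix~B]{AD25} passes through five lemmas. It cuts the
integral at a shrinking radius $t^\delta$, expands the exponential map, compares
the kernel with a Gaussian on the tangent space, and computes moments of that
Gaussian. The numerator and the normalizing factor are expanded separately and
then divided.

The theorem can also be reduced to a statement about functions. The Gaussian
average of a product of two increments is the approximate \emph{carr\'e du
champ} studied by Ache and Warren \cite{AW14}. Jones and Lanners \cite{JL26}
combine it with the ambient coordinates to compute gradients and exterior
derivatives, and we use ambient coordinates in the same way. The asymptotics of
this average, which we state as Lemma~\ref{lem:product}, are known: they follow
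from the kernel expansion of Coifman and Lafon \cite[Lemma~8]{CL06}. Quoting
that expansion, however, only moves the work elsewhere. Its proof, like those of
the recent versions in \cite{LL25,BP26} and, for forms, in \cite{Le26}, again
expands the distance and the volume element in local coordinates and integrates
term by term.

In this note we avoid the expansion altogether. Near $x$, the increment of any
smooth function can be written as $\langle X(y),y-x\rangle$ with $X$ a tangent
vector field. Up to the factor $-t^2$, this is exactly the logarithmic
derivative of the kernel along $X$. The divergence theorem therefore turns one
average into $t^2$ times another average with the same normalization, and this
identity also controls its own error.

The ingredients are classical. The factorization is Hadamard's lemma, and the
identity is a manifold version of Stein's identity \cite{St81}. Dividing by the
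derivatives of the exponent and integrating by parts is a standard device in the
method of stationary phase \cite[Section~7.7]{Ho83}; see \cite{GJ12} for its use
on normalized averages. What we contribute is the resulting proof, which has the
following features:

\begin{itemize}
\item It is self-contained. Beyond calculus, it uses only the inverse function
theorem and the divergence theorem.
\item No integral is evaluated, and the asymptotics of the normalizing factor
are never needed.
\item The parameter $\delta$ disappears, and the error is $O(t^2)$ in every
dimension $d$. The exponents in \cite{AD25} are all smaller than $4/(d+2)$.
\end{itemize}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:approx} states
the theorem and compares it with the original formulation.
Section~\ref{sec:examples} tests its sharpness on the circle, and
Section~\ref{sec:conclusions} concludes. The complete proof is in
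Appendix~\ref{app:proof}.

\section{Preliminaries}
\label{sec:prelim}

Let $\M\subset\R^n$ be a smooth compact submanifold without boundary, of
dimension $d\ge1$, with the induced metric and volume measure. Tangent vectors
are regarded as vectors of $\R^n$. We write $e_1,\dots,e_n$ for the standard
basis and $y_1,\dots,y_n$ for the coordinate functions restricted to $\M$.

\subsection{Forms as arrays}

We follow the conventions of \cite{AD25}. An array $B\in(\R^n)^{\otimes k}$
acts on $k$ vectors through the Frobenius product
$\langle B,v_1\otimes\cdots\otimes v_k\rangle_F$. For a subspace
$V\subseteq\R^n$, this identifies the space $\bigwedge^kV$ of alternating arrays
in $V^{\otimes k}$ with the alternating $k$-forms on $V$. The wedge product of
arrays is that of the corresponding forms.

If $\Pi$ is the orthogonal projection onto $V$, then $\Pi^{\otimes k}$ is the
orthogonal projection onto $V^{\otimes k}$. It preserves alternation and does
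not change the values of an array on vectors of $V$. Hence, on alternating
arrays, \emph{the orthogonal projection $\mathcal{P}_{\bigwedge^kV}$ is the
restriction of forms to $V$}.

A \emph{$k$-differential array} is a smooth map $W:\M\to\bigwedge^k\R^n$ with
$W(y)\in\bigwedge^kT_y\M$ for all $y$, that is, a differential $k$-form on $\M$.
We expand it in the constant basis $e_I=e_{i_1}\wedge\cdots\wedge e_{i_k}$,
$i_1<\dots<i_k$, as $W=\sum_Iw_Ie_I$ with $w_I\in C^\infty(\M)$. The restriction
of $e_I$ to a tangent space is $dy_I=dy_{i_1}\wedge\cdots\wedge dy_{i_k}$. So,
as a form on $\M$, we have $W=\sum_Iw_I\,dy_I$, and its exterior derivative is
\begin{equation}
\label{eq:dW}
\mathbf{d}_kW=\sum_I dw_I\wedge dy_I .
\end{equation}

\subsection{The divergence theorem}

Let $\nabla$ and $\dive$ be the gradient and the divergence of $\M$. For a
smooth function $a$ and a smooth tangent field $Y$, the integral of $\dive(aY)$
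over $\M$ is zero, whether or not $\M$ is orientable. Equivalently,
\begin{equation}
\label{eq:div}
-\int_\M\langle\nabla a,Y\rangle\dV=\int_\M a\,\dive Y\dV .
\end{equation}

\section{Exterior derivative approximation}
\label{sec:approx}

Fix a point $x\in\M$ and a smooth sampling density $q\ge0$ on $\M$ with
$q(x)>0$. For $t>0$, put
\[
G_t(y)=e^{-\frac{\|y-x\|^2}{2t^2}},\qquad
d_t(x)=\int_\M G_t\,q\dV,\qquad
\Av[g]=\frac{1}{d_t(x)}\int_\M g\,G_t\,q\dV .
\]
Thus $\Av$ is the average in $y$ with respect to a probability measure. In
particular, $\Av[1]=1$ and $|\Av[g]|\le\max|g|$. The operator of \cite{AD25} is
\begin{equation}
\label{eq:P}
\Pt W(x)=\Av\big[(y-x)\wedge(W(y)-W(x))\big],
\end{equation}
where the average is taken entry by entry. All $O$-terms below refer to
$t\to0^+$ with the other data fixed.

\begin{thm}
\label{thm:main}
Every $k$-differential array $W$ satisfies
\begin{equation}
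\label{eq:main}
\Proj\big(\Pt W(x)\big)=t^2\,\mathbf{d}_kW(x)+O(t^4).
\end{equation}
Consequently,
\[
\lim_{t\to0^+}\frac1{t^2}\,\Proj\big(\Pt W(x)\big)=\mathbf{d}_kW(x).
\]
\end{thm}

This contains \cite[Theorem~3.1]{AD25}. There the remainder in \eqref{eq:main}
is written as $O(t^f)$ in the statement, and in the stronger form $t^2\,O(t^f)$
at the end of the proof, where
\[
f=\min\{4\delta-2,\;2(1-\delta)(d+2)\},\qquad
\frac12<\delta<1-\frac{d}{2(d+2)} .
\]
For each such $\delta$ we have $f\le4\delta-2<4/(d+2)<2$, so \eqref{eq:main}
implies both versions.

\begin{rem}
The condition $q(x)>0$ is implicit in \cite{AD25}, whose proof ends with a
division by $q(x)$. Section~\ref{sec:vanishing} shows that the limit can fail
without it.
\end{rem}

\begin{rem}
One may also read $W(y)$ in \eqref{eq:P} as already projected onto
$\bigwedge^kT_x\M$. The left side of \eqref{eq:main} is then unchanged, because
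restriction commutes with the wedge product.
\end{rem}

\section{Examples on the circle}
\label{sec:examples}

The two examples below play no part in the proof. Take
$\M=\{(\cos\theta,\sin\theta)\}$, $x=(1,0)$, $k=0$ and $W=\sin\theta$. Then
$\mathbf{d}_0W(x)=e_2$, and the left side of \eqref{eq:main} is
$\Av[\sin^2\theta]\,e_2$. The kernel $G_t=e^{(\cos\theta-1)/t^2}$ satisfies
$G_t\sin\theta=-t^2\partial_\theta G_t$.

\subsection{Uniform density}

For constant $q$, integration by parts gives
$\Av[\sin^2\theta]=t^2\Av[\cos\theta]$. By the inequality
$1-\cos\theta\ge\frac12\sin^2\theta$ and Theorem~\ref{thm:main},
\[
t^2-\Av[\sin^2\theta]=t^2\Av[1-\cos\theta]
\ge\frac{t^2}{2}\Av[\sin^2\theta]=\frac{t^4}{2}+O(t^6).
\]
So the order of the remainder in \eqref{eq:main} cannot be improved in general.

\subsection{A density that vanishes at the base point}
\label{sec:vanishing}

For $q=\pi^{-1}\sin^2\theta$, integration by parts gives
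$\Av[\sin^2\theta]=3t^2\Av[\cos\theta]$. Every neighborhood of $x$ has positive
mass, so the averages still concentrate at $x$ and $\Av[\cos\theta]\to1$. The
limit in Theorem~\ref{thm:main} is then $3\,\mathbf{d}_0W(x)$ instead of
$\mathbf{d}_0W(x)$.

\section{Conclusions and future directions}
\label{sec:conclusions}

The approximation of the exterior derivative in Hodge Diffusion Maps follows,
with its optimal rate, from the first-order differential equation satisfied by
the Gaussian. The proof also shows why the limit does not depend on the sampling
density: after the integration by parts, $q$ occurs in the function being
averaged only next to an increment that vanishes at $x$.

Like the original theorem, Theorem~\ref{thm:main} concerns the integral operator
at a fixed point. Finite samples and spectra require further arguments; see
\cite{Le26} for such results on a different empirical Hodge Laplacian. It would
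be interesting to know whether integration by parts shortens those arguments as
well.

\begin{thebibliography}{ASZ23}

\bibitem[AD25]{AD25}
Alvaro Almeida Gomez and Jorge Duque Franco.
\newblock Hodge Laplacians and Hodge Diffusion Maps.
\newblock arXiv:2504.07910, version of April 2025.

\bibitem[ASZ23]{ASZ23}
Alvaro Almeida Gomez, Ant\^onio J. Silva Neto, and Jorge P. Zubelli.
\newblock A diffusion-map-based algorithm for gradient computation on manifolds
and applications.
\newblock {\em IEEE Access}, 11:90622--90640, 2023.

\bibitem[AW14]{AW14}
Antonio G. Ache and Micah W. Warren.
\newblock Ricci curvature and the manifold learning problem.
\newblock arXiv:1410.3351, 2014.

\bibitem[BP26]{BP26}
Eunseong Bae and Wolfgang Polonik.
\newblock Kernel smoothing on manifolds.
\newblock arXiv:2601.16777, 2026.

\bibitem[CL06]{CL06}
Ronald R. Coifman and St\'ephane Lafon.
\newblock Diffusion maps.
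\newblock {\em Applied and Computational Harmonic Analysis}, 21(1):5--30, 2006.

\bibitem[GJ12]{GJ12}
Owen Gwilliam and Theo Johnson-Freyd.
\newblock How to derive Feynman diagrams for finite-dimensional integrals
directly from the BV formalism.
\newblock arXiv:1202.1554, 2012.

\bibitem[H\"or83]{Ho83}
Lars H\"ormander.
\newblock {\em The Analysis of Linear Partial Differential Operators I}.
\newblock Springer, 1983.

\bibitem[JL26]{JL26}
Iolo Jones and David Lanners.
\newblock Computing diffusion geometry.
\newblock arXiv:2602.06006, 2026.

\bibitem[L\^e26]{Le26}
H\^ong V\^an L\^e.
\newblock Empirical Hodge Laplacians: spectral convergence and harmonic forms
from point clouds.
\newblock arXiv:2605.22265, 2026.

\bibitem[LL25]{LL25}
Jia-Ming Liou and Chi-Chien Lu.
\newblock Asymptotic expansion of the Gaussian integral operators on Riemannian
submanifolds of $\R^n$.
\newblock arXiv:2506.13238, 2025.

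\bibitem[Ste81]{St81}
Charles M. Stein.
\newblock Estimation of the mean of a multivariate normal distribution.
\newblock {\em The Annals of Statistics}, 9(6):1135--1151, 1981.

\bibitem[SW12]{SW12}
Amit Singer and Hau-Tieng Wu.
\newblock Vector diffusion maps and the connection Laplacian.
\newblock {\em Communications on Pure and Applied Mathematics},
65(8):1067--1144, 2012.

\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
\label{app:proof}

The first lemma factors an increment, and the second integrates by parts.

\begin{lem}
\label{lem:factor}
For each $g\in C^\infty(\M)$ there is a smooth tangent field $X$ on $\M$, with
support contained in $\{q>0\}$, such that $X(x)=\nabla g(x)$ and
\begin{equation}
\label{eq:factor}
g(y)-g(x)=\langle X(y),y-x\rangle\qquad\text{for all $y\in\M$ near $x$.}
\end{equation}
\end{lem}

\begin{proof}
Choose a smooth tangent frame $E_1,\dots,E_d$ near $x$, and set
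$u_i(y)=\langle E_i(y),y-x\rangle$. The differentials of the $u_i$ at $x$ are
the independent functionals $\langle E_i(x),\cdot\,\rangle$. So
$u=(u_1,\dots,u_d)$ is a chart from a neighborhood $U\subseteq\{q>0\}$ of $x$
onto a ball centered at $u(x)=0$. In this chart, the fundamental theorem of
calculus gives
\[
g(u)-g(0)=\sum_iu_i\,g_i(u),\qquad g_i(u)=\int_0^1(\partial_ig)(su)\,ds .
\]
Hence \eqref{eq:factor} holds for $X=\chi\sum_ig_iE_i$, where $\chi$ is smooth,
compactly supported in $U$ and equal to $1$ near $x$. Differentiating
\eqref{eq:factor} at $y=x$ shows that $X(x)=\nabla g(x)$.
\end{proof}

\begin{lem}
\label{lem:product}
For all $g,h\in C^\infty(\M)$,
\[
\Av\big[(g-g(x))(h-h(x))\big]=t^2\langle\nabla g(x),\nabla h(x)\rangle+O(t^4).
\]
\end{lem}

\begin{proof}
Let $X$ be the field given by Lemma~\ref{lem:factor} for $g$. For any
$b\in C^\infty(\M)$, put
\[
\varphi=\frac{\dive(b\,qX)}{q}=\langle X,\nabla b\rangle+b\,\frac{\dive(qX)}{q},
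\]
with $\varphi=0$ off the support of $X$. This function is smooth on $\M$ and
does not depend on $t$. Since $X$ is tangent,
$-t^2\langle\nabla G_t,X\rangle=\langle X,y-x\rangle\,G_t$. So \eqref{eq:div},
with $a=G_t$ and $Y=b\,qX$, gives
\[
\Av\big[\langle X,y-x\rangle\,b\big]=t^2\Av[\varphi].
\]
By \eqref{eq:factor}, there is a fixed $r>0$ such that the bounded functions
$\langle X,y-x\rangle\,b$ and $(g-g(x))\,b$ agree for $\|y-x\|\le2r$. Outside
this ball $G_t\le e^{-2r^2/t^2}$, whereas
$d_t(x)\ge c\,e^{-r^2/(2t^2)}$ with $c=\int_{\|y-x\|\le r}q\dV>0$. The averages
of the two functions thus differ by $O(e^{-3r^2/(2t^2)})$, and therefore
\begin{equation}
\label{eq:key}
\Av\big[(g-g(x))\,b\big]=t^2\Av[\varphi]+O(t^4).
\end{equation}

We use \eqref{eq:key} twice. First take $b=1$. Since
$|\Av[\varphi]|\le\max|\varphi|$, we obtain
\begin{equation}
\label{eq:mean}
\Av[g]=g(x)+O(t^2)\qquad\text{for every } g\in C^\infty(\M).
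\end{equation}
Now take $b=h-h(x)$, and apply \eqref{eq:mean} to the corresponding function
$\varphi$. The right side of \eqref{eq:key} becomes $t^2\varphi(x)+O(t^4)$.
Finally, $\varphi(x)=\langle\nabla g(x),\nabla h(x)\rangle$, because $b(x)=0$
and $X(x)=\nabla g(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $W=\sum_Iw_Ie_I$, and apply Lemma~\ref{lem:product} with $g=y_j$ and
$h=w_I$. The number $\langle\nabla y_j,\nabla w_I\rangle=dy_j(\nabla w_I)$ is
the $j$-th component of the vector $\nabla w_I$. Hence
\begin{align*}
\Pt W(x)&=\sum_I\sum_{j=1}^n\Av\big[(y_j-x_j)(w_I-w_I(x))\big]\,e_j\wedge e_I\\
&=t^2\sum_I\nabla w_I(x)\wedge e_I+O(t^4).
\end{align*}
The projection $\Proj$ is restriction to $T_x\M$, which sends
$\nabla w_I(x)\wedge e_I$ to $(dw_I\wedge dy_I)(x)$. By \eqref{eq:dW}, these
forms add up to $\mathbf{d}_kW(x)$. This proves \eqref{eq:main}, and the limit
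follows on dividing by $t^2$.
\end{proof}

\end{document}
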